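# Drift, Selection and the Sign of the Complexity Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity profile $C(k)$ measures the information shared by $k$ or more components of a system, and it can be negative. We ask whether evolution makes it so. In the stationary neutral Moran model with parent-independent mutation, it does not: every region of the information diagram is strictly positive, for every population size and any finite number $K\ge2$ of types.

Selection changes the answer. Take two types, fix the payoffs and the mutation rate at positive values, and suppose that one nondegenerate equilibrium dominates. We find the profile of $N$ individuals at all scales up to order $N^{1/3}$. It is an exponentially decaying term multiplied by $\Phi(\beta k^3/N)$. The function $\Phi$ is independent of the model, is built from Airy functions, and changes sign infinitely often. The constant $\beta$ vanishes only when the birth curve has no curvature at equilibrium.

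Among games with equal gains from switching, which include constant selection and the additive Prisoner's Dilemma, the profile is therefore nonnegative for all large $N$ exactly when the two types are equally fit. The same oscillations occur in the Curie–Weiss ferromagnet in a nonzero field.

*Section 2 defines the models, and Section 3 solves the neutral one. Sections 4 and 5 derive the scaling law, and Section 6 identifies the scaling function. Section 7 applies the results. The comparison with earlier work is in Section 8.*

## 1. Introduction

Darwin set aside one kind of variation from his main argument [1]:

> Variations neither useful nor injurious would not be affected by natural selection, and would be left a fluctuating element […]

Both kinds of variation fluctuate in a finite population, and both leave the individuals correlated. Do they leave different *kinds* of interdependence behind?

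Chapter 2 of Stacey's thesis [2] suggests a precise version of this question. It computes complexity profiles for incidence geometries, in which information sits on points and a component is a line. Shared information is then a literal overlap, so it is never negative. The chapter goes on to plot the profiles of two Moran populations of ten individuals, one drifting neutrally and one playing the Prisoner's Dilemma. It anticipates that negative information will matter little for them. So, *is an evolving population an incidence geometry in disguise?*

We will see that a neutral population is one, provided that points may carry unequal weights. A large population playing the thesis's Prisoner's Dilemma is not. At each fixed scale $k\ge2$, the information specific to that scale tends to a positive limit $\lambda^k/2k$. But the scale $N^{1/3}$ behaves differently. There, under the assumptions of Section 2,

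$$
C(k)=\Big(\sum_{p\ge k}\frac{\lambda^p}{2p}\Big)\Big[\Phi\Big(\frac{\beta k^3}{N}\Big)+o(1)\Big],
\qquad \Phi(w)=1-\frac{w}{12}+\frac{7w^2}{2880}-\cdots,
$$

and $\Phi$ oscillates about zero. Every order of the expansion in $1/N$ contributes to this formula, so most of our work goes into controlling all of them together.

## 2. Models and Methods

Let $X_1,\dots,X_N$ be the types of $N$ exchangeable individuals, and let $H_n$ be the Shannon entropy, in nats, of any $n$ of them. Each region of the information diagram that lies inside exactly $k$ circles contains

$$
I_k=\sum_{l=0}^k(-1)^{l+1}\binom kl H_{N-k+l}.
$$

Following [2, 3, 4], the information specific to scale $k$ and the complexity profile are

$$
D(k)=\binom Nk I_k,\qquad C(k)=\sum_{j\ge k}D(j).
$$

Write $\Delta$ for the forward difference in $r$. Newton's interpolation formula and $H_0=0$ give

$$
D(k)=-\binom Nk\Delta^kH_{N-r}\Big|_{r=0},\qquad
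C(k)=\sum_{j=0}^{k-1}\binom Nj\Delta^jH_{N-r}\Big|_{r=0}.\tag{1}
$$

In the *frequency-dependent Moran process*, the fitness of type $i\in\{0,1\}$ is $f_i(x)=A_{i1}x+A_{i0}(1-x)$, where $x$ is the frequency of type 1. We take all $A_{ij}>0$ and a mutation rate $u\in(0,1)$. At each step a random individual is replaced by a newborn, which has type 1 with probability

$$
g(x)=\frac u2+(1-u)\frac{xf_1(x)}{xf_1(x)+(1-x)f_0(x)}.\tag{2}
$$

We call $g$ the *birth curve*. Let $\mu(m)$ be the stationary probability of a particular configuration with $m$ ones. Detailed balance gives

$$
\frac{\mu(m+1)}{\mu(m)}=\exp\alpha\Big(\frac mN,\frac1N\Big),\tag{3}
$$

with $\alpha(x,\delta)=\log\big[g(x)/(1-g(x+\delta))\big]$.

Our analysis applies to any law of the form (3) in which $\alpha$ is independent of $N$ and real-analytic near $[0,1]\times\{0\}$. In general, we define $g=1/(1+e^{-\alpha(\cdot,0)})$. We call the model *regular* if two conditions hold.

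- The potential
$$\mathcal U(x)=x\log x+(1-x)\log(1-x)-\int_0^x\alpha(\xi,0)\,d\xi$$
has a unique global minimizer $x_*$ on $[0,1]$. This point is necessarily interior, and $g(x_*)=x_*$.
- The slope $\lambda=g'(x_*)$ lies in $(0,1)$.

For a regular model, put

$$
v=x_*(1-x_*),\qquad \beta=\frac{v\,g''(x_*)^2}{\lambda^3}.\tag{4}
$$

Throughout, $B$ and $c$ denote large and small positive constants. They may depend on the model and change from line to line.

## 3. Neutral Drift

The imitation model of [2, 5] has $N_i>0$ frozen nodes of each type $i$, where $N_i$ need not be an integer. We allow $K\ge2$ types and write $\theta=\sum_iN_i$. An updated individual copies a random other node, frozen or not. This is the conditional law of one draw from a Pólya urn given the other draws, so the stationary state is that of the urn. In other words, we choose $(p_i)$ from the Dirichlet distribution with parameters $(N_i)$, and then draw the $X_j$ independently from $(p_i)$. The process (2) with $f_0=f_1$ has the same stationary state, with $N_0=N_1=uN/(2-2u)$.

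Let $h_n=H_{n+1}-H_n$ and $h_\infty=-\mathbb E\sum_ip_i\log p_i$. Write $i=X_{n+1}$, and let $m_i$ count that type among $X_1,\dots,X_n$. The predictive rule and the Dirichlet posterior give, respectively,

$$
h_n=\mathbb E\big[\log(\theta+n)-\log(N_i+m_i)\big],\qquad
h_\infty=\mathbb E\big[\psi(\theta+n+1)-\psi(N_i+m_i+1)\big],
$$

where $\psi$ is the digamma function. Therefore

$$
h_n-h_\infty=\mathbb E\,\chi(N_i+m_i)-\chi(\theta+n),\qquad \chi(x)=\psi(x+1)-\log x .
$$

Binet's integral for $\psi$ [6, §5.9] can be written as

$$
\chi(x)=\int_0^1y^{x-1}\,W\Big(\frac y{1-y}\Big)dy,\qquad W(x)=\frac1{\log(1+1/x)}-x .
$$

Given $(p_i)$, each count is binomial. So type $i$ contributes to $\mathbb E\,\chi(N_i+m_i)$ the amount

$$
\frac{\Gamma(\theta)}{\Gamma(N_i)\Gamma(\theta-N_i)}\int_0^1\!\!\int_0^1
(py)^{N_i-1}(1-p)^{\theta-N_i-1}(1-p+py)^n\,W\Big(\frac y{1-y}\Big)\,p\,dy\,dp .
$$

Change variables by $py=s\tilde p$ and $1-p=s(1-\tilde p)$. This maps the unit square to itself, with

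$$
p\,dy\,dp=s\,ds\,d\tilde p,\qquad \frac y{1-y}=\frac{\tilde ps}{1-s}.
$$

The new variable $\tilde p$ carries the same beta density as $p_i$. The contribution is thus $\int_0^1s^{n+\theta-1}\,\mathbb E\,W\big(p_is/(1-s)\big)\,ds$. Summing over types,

$$
h_n=h_\infty+\int_0^1s^{n+\theta-1}\,\Omega\Big(\frac s{1-s}\Big)ds,\qquad
\Omega(x)=\mathbb E\sum_iW(p_ix)-W(x).
$$

What is the sign of $\Omega$? We have

$$
W(x)=\int_0^1x^{1-a}(1+x)^a\,da-x,
$$

and each integrand with $0<a<1$ is strictly concave in $x$. Since $W(0)=0$, it follows that $W(p_ix)>p_iW(x)$ for $x>0$. The $p_i$ sum to one, so $\Omega>0$. Finally, $I_k$ is $(-1)^{k-1}$ times the $(k-1)$-th forward difference of $h_n$ at $n=N-k$. We have proved the following.

**Theorem 1.** *In the neutral model with $K\ge2$ types and all $N_i>0$, for every $1\le k\le N$,*

$$
\boxed{\,I_k=h_\infty\,\delta_{k,1}+\int_0^1s^{N-k+\theta-1}(1-s)^{k-1}\,\Omega\Big(\frac s{1-s}\Big)ds>0 .\,}
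$$

This gives the promised geometry. Make a point of weight $I_{|S|}$ for each nonempty set $S$ of individuals, and let the line of an individual pass through the sets containing it. By inclusion–exclusion, the entropy of any subpopulation is the total weight on its lines.

Also, $W$ increases to $1/2$, so $\Omega$ is bounded and tends to $(K-1)/2$. With the $N_i$ and $k\ge2$ fixed, Theorem 1 therefore gives $D(k)\to(K-1)/2k$ as $N\to\infty$.

## 4. Expanding the Entropy to High Order

We now take any regular model. The coefficients in (1) can be as large as $(2N)^k$, so we need the entropies very accurately. We will obtain them to within $e^{-c\sqrt N}$.

### 4.1 A Formal Series

Let $\mathbb P_0$ make the $X_i$ independent with mean $x_*$. Let $\mathcal K_n$ be the relative entropy of the law of $(X_1,\dots,X_n)$ with respect to $\mathbb P_0$. By exchangeability, $H_n+\mathcal K_n$ is proportional to $n$. Hence for $k\ge2$ we may replace $H$ by $-\mathcal K$ in both parts of (1).

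Set

$$
\varepsilon=(Nv)^{-1/2},\qquad Y_n=\varepsilon\sum_{i\le n}(X_i-x_*),\qquad t=\frac nN,\qquad z=1-\frac nN,\qquad \tau=1-\lambda z,
$$

and

$$
L(s)=\frac1{v\varepsilon^2}\log\mathbb E_0\,e^{\varepsilon s(X_1-x_*)}=\frac{s^2}2+\varepsilon\,\frac{1-2x_*}6\,s^3+\cdots .
$$

Under $\mathbb P_0$, the variables $Y_n$ and $Y_N-Y_n$ are independent, with moment generating functions $e^{tL}$ and $e^{zL}$.

The density of our population with respect to $\mathbb P_0$ is a function of $Y_N$. By (3), its logarithm increases between $Y$ and $Y+\varepsilon$ by

$$
\alpha(x_*+v\varepsilon Y,v\varepsilon^2)-\alpha(x_*,0)=\lambda\varepsilon Y+\sum_{p\ge0}\alpha_p(\varepsilon^2)(\varepsilon Y)^p.\tag{5}
$$

The $\alpha_p$ are holomorphic on a fixed disc, with $|\alpha_p|\le B^{p+1}$, and

$$
\alpha_0(0)=\alpha_1(0)=0,\qquad 2\alpha_2(0)=vg''(x_*)-\lambda^2(1-2x_*).
$$

We can sum (5) formally with the Bernoulli polynomials $\mathrm b_p$. The result is $\log F$, where $F=e^{\lambda Y^2/2+V}$ and

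$$
V(Y)=-\frac{\lambda\varepsilon Y}2+\sum_{p\ge0}\alpha_p(\varepsilon^2)\,\varepsilon^{2p}\,\frac{\mathrm b_{p+1}(Y/\varepsilon)-\mathrm b_{p+1}(0)}{p+1}.\tag{6}
$$

The $p$-th term has order at least $\max(1,p-1)$ in $\varepsilon$. The coefficient of $\varepsilon^j$ in $V$ is a polynomial of degree at most $j+2$, with the parity of $j$.

For the moment, treat $\varepsilon$, $z$ and $t$ as independent formal variables. Define

$$
R=e^{zL(\partial)}F,\qquad \langle\Psi\rangle=\big(e^{tL(\partial)}\Psi\big)(0),\qquad
Q=\frac{\langle R\log R\rangle}{\langle R\rangle}-\log\langle R\rangle=\sum_j\varepsilon^jQ_j(z,t).
$$

Here $R$ averages over the individuals outside the sample, and $\langle\cdot\rangle$ averages over those inside it. Thus $Q$ is the formal version of $\mathcal K_n$.

### 4.2 Averages from Moments

Both averages will be controlled by one estimate.

**Lemma.** *Fix $a,b>0$ with $ab<1$, and fix $B_0,\nu\ge1$. Let $c_0>0$ be small enough, let $\rho$ be large, and put $d=\lfloor c_0\rho^2\rfloor$. Suppose that the holomorphic functions $\Psi(u)=\sum\psi_pu^p$ and $M(\xi)=\sum M_p\xi^p/p!$ satisfy*

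$$
|\Psi(u)|\le B_0e^{a|u|^2/2}\quad(|u|\le2\nu\rho),\qquad |M(\xi)|\le B_0e^{b|\xi|^2/2}\quad(|\xi|\le\rho^2).
$$

*(i) For $1\le p<d$, we have $|\psi_pM_p|\le eB_0^2\sqrt p\,(ab)^{p/2}$.*

*(ii) Suppose also that $M(\xi)=\mathbb Ee^{\xi U}$ for a real random variable $U$, and that $\{|U|\le\rho/2\}\subset\mathcal A\subset\{|U|\le\nu\rho\}$. Then*

$$
\mathbb E[\Psi(U);\mathcal A]=\sum_{p<d}\psi_pM_p+O(e^{-c\rho^2}).
$$

*Proof.* For $1\le p\le2d$, Cauchy's estimates on circles of radii $\sqrt{p/a}$ and $\sqrt{p/b}$ give

$$
|\psi_p|\le B_0(ea/p)^{p/2},\qquad |M_p|\le B_0\,p!\,(eb/p)^{p/2}.
$$

Part (i) follows from $p!\le e\sqrt p\,(p/e)^p$.

For (ii), Chernoff's bound gives $\mathbb P(|U|>u)\le2B_0e^{-u^2/2b}$ for $0\le u\le\nu\rho$. Choose $\vartheta\in(1,2)$ with $\vartheta^2ab<1$. Then $\mathbb E[e^{\vartheta^2aU^2/2};\mathcal A]$ is bounded. On $\mathcal A$, Cauchy's estimate at radius $\vartheta|U|$ gives

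$$
|\psi_pU^p|\le B_0\vartheta^{-p}e^{\vartheta^2aU^2/2}.
$$

So discarding the terms with $p\ge d$ costs $O(\vartheta^{-d})$. Removing the restriction to $\mathcal A$ then costs at most

$$
\sum_{p<d}|\psi_p|\,M_{2p}^{1/2}\,\mathbb P(\mathcal A^c)^{1/2}\le B^de^{-\rho^2/16b},
$$

which is $O(e^{-c\rho^2})$ when $c_0$ is small. ∎

### 4.3 Truncating the Series

Choose $a\in(\lambda,1)$ and $t_0>1$ with $at_0^2<1$. Then choose $z_0\in(0,1/3]$ so small that

$$
\frac\lambda{1-z_0}<a,\qquad 4e\sum_{p\ge1}\sqrt p\,(2z_0)^{p/2}\le\frac12 .
$$

Let $\eta>0$ be a small constant. For large $\rho$, we construct a bounded holomorphic version of $Q$ on the complex polydisc

$$
|\varepsilon|\le\eta/\rho^2,\qquad|z|\le z_0,\qquad|t|\le t_0.\tag{7}
$$

*The density.* Keep only the terms $p\le d$ in (6), and call the results $V^\rho$ and $F^\rho$. We have $|\mathrm b_p(x)|\le(|x|+p)^p$ and $d|\varepsilon|\le1$. So for $|Y|\le12\rho$, the $Y$-derivative of the $p$-th term is at most $|\alpha_p||\varepsilon|^{p-1}(13\rho)^p$. Summing gives $|\partial V^\rho|\le B\eta$, with $B$ independent of $\eta$.

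*The inner average.* For $|y|\le2\rho$, put $s=\lambda y/\tau$ and $\bar y=y/\tau=y+zs$. Define

$$
\Psi(u)=e^{\lambda u^2/2+V(\bar y+u)-V(\bar y)},\qquad M(\xi)=e^{z[L(s+\xi)-L(s)-s\xi]}.
$$

Then $F(\bar y+u)=F(\bar y)e^{su}\Psi(u)$. Commuting $e^{zL(\partial)}$ past $e^{su}$ yields the formal identity

$$
R(y)=F(\bar y)\,e^{zL(s)-zs^2}\sum_p\psi_pM_p.\tag{8}
$$

In probabilistic terms, we have tilted the law of $Y_N-Y_n$ by $e^{s(Y_N-Y_n)}$. Under the tilted law, $M$ is the generating function of $U=Y_N-Y_n-zs$.

Define $R^\rho$ by using $V^\rho$ in (8) and keeping only $p<d$. For $|\xi|\le\rho^2$ we have $|L'(s)-s|\le B\eta$ and $|L''(s+\xi)|\le1+B\eta$. If $\eta$ is small, it follows that

$$
|\Psi(u)|\le2e^{|u|^2/2}\quad(|u|\le8\rho),\qquad |M(\xi)|\le2e^{z_0|\xi|^2}\quad(|\xi|\le\rho^2).
$$

By part (i) of the Lemma, the truncated sum lies within $1/2$ of $\psi_0M_0=1$. So $R^\rho$ has a holomorphic logarithm, and

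$$
\Big|\log R^\rho(y)-\frac{\lambda y^2}{2\tau}\Big|\le B\eta|y|+1 .
$$

*The outer average.* Both $R^\rho$ and $R^\rho\log R^\rho$ are now bounded by $Be^{a|y|^2/2}$ for $|y|\le2\rho$. Also, $|e^{tL(\xi)}|\le e^{t_0^2|\xi|^2/2}$ for $|\xi|\le\rho^2$. Define $\langle\cdot\rangle^\rho$ by the sum $\sum_{p<d}\psi_pM_p$ with $M=e^{tL}$. Part (i) shows that both averages are bounded on (7), uniformly in $\rho$.

In each use of the Lemma, $M_p$ vanishes to order at least $p/2$ in $(\varepsilon,z,t)$. *Our truncations therefore leave unchanged all Taylor coefficients of total degree below $d/2$.*

At $\varepsilon=0$, the formal series $\langle R\rangle$ is $(1-\lambda(z+t))^{-1/2}$. Decrease $z_0$ and $t_0>1$ slightly, and decrease $\eta$ sufficiently. The Schwarz lemma then puts $(1-\lambda(z+t))^{1/2}\langle R^\rho\rangle^\rho$ within $1/2$ of $1$. Hence the truncated version $Q^\rho$ of $Q$ is holomorphic on (7), with $|Q^\rho|\le B$.

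### 4.4 Comparison with the Population

Return to the physical values of $\varepsilon$, $z$ and $t$, with $z\le z_0$. Take $\rho^2=\eta/2\varepsilon$, which is of order $\sqrt N$. Call a quantity *negligible* if it is $O(e^{-c\sqrt N})$.

By (3) and Stirling's formula, the probability of seeing $m$ ones is at most $N^Be^{-N[\mathcal U(m/N)-\mathcal U(x_*)]}$. The minimizer is unique and $\mathcal U''(x_*)=(1-\lambda)/v>0$, so the event $|Y_N|>2\rho$ has negligible probability. For $|Y|\le2\rho$, the increments of $\log F^\rho$ match (5) to within $B(B\varepsilon\rho)^d$. Our law is therefore at negligible total variation distance from the one whose density is proportional to

$$
\tilde F=F^\rho(Y_N)\,\mathbf 1\{|Y_N|\le2\rho\}.
$$

There are only $2^N$ configurations, so this replacement changes $\mathcal K_n$ negligibly. The new relative entropy is

$$
\frac{\mathbb E_0[\tilde R\log\tilde R]}{\mathbb E_0\tilde R}-\log\mathbb E_0\tilde R,\qquad \tilde R=\mathbb E_0[\tilde F\mid Y_n].
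$$

Since $\tilde F\le Be^{aY_N^2/2}\mathbf 1\{|Y_N|\le2\rho\}$, Chernoff's bound shows that $\tilde F$, and hence $\tilde R$, is bounded in $L^{1+c}(\mathbb P_0)$. By Hölder's inequality, the event $|Y_n|>\rho$ contributes negligibly to both expectations.

On $|Y_n|\le\rho$, apply part (ii) of the Lemma to the tilted law, with $\nu=4$. It shows that $\tilde R=R^\rho(Y_n)$ up to a negligible relative error. A second application, to $U=Y_n$ with $\nu=1$, gives

$$
\mathcal K_n=Q^\rho(\varepsilon,z,1-z)+O(e^{-c\sqrt N}).\tag{9}
$$

It remains to remove $\rho$. The coefficient of $\varepsilon^jz^pt^q$ in $Q$ can be read from the truncation with $\rho^2=B(j+p+q+1)$. By Cauchy's estimate, it is at most

$$
B\,[B(j+p+q+1)]^j\,z_0^{-p}t_0^{-q}.
$$

Use $x^j\le j!\,\delta^{-j}e^{\delta x}$ with $\delta$ small, and sum over $p$ and $q$. This gives $|Q_j|\le B^{j+1}j!$ on a slightly smaller bidisc, whose $t$-radius still exceeds 1.

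Now let $j_N=\lfloor c_1\sqrt N\rfloor$, with $c_1$ so small that $j_N\le d/4$ and $Bj_N\varepsilon\le1$. In (9), $\varepsilon$ is half the permitted radius, so the terms of $Q^\rho$ with $j\ge j_N$ total $O(2^{-j_N})$. For $j<j_N$, the difference $\varepsilon^j(Q_j-Q_j^\rho)$ is uniformly bounded on the smaller bidisc and vanishes to order at least $d/4$ at its center. By the Schwarz lemma, it is negligible on a slightly smaller one again.

Write $q_j(z)=Q_j(z,1-z)$. We conclude that there is a $z_1>0$ such that, for every sufficiently small $c_1>0$,

$$
\boxed{\;\mathcal K_n=\sum_{j<j_N}\varepsilon^jq_j(z)+O(e^{-c\sqrt N}),\qquad |q_j(z)|\le B^{j+1}j!\,.\;}\tag{10}
$$

The first statement holds for $z=1-n/N\le z_1$. The second holds for all complex $|z|\le z_1$, with $B$ independent of $c_1$.

## 5. The Relevant Singularity

### 5.1 Poles

High differences of $q_j$ are governed by its singularities. These all lie at $\tau=0$, which corresponds to a negative sample size.

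Split $L(\partial)=\partial^2/2+L_1(\partial)$. Since $\partial(e^{\lambda Y^2/2}G)=e^{\lambda Y^2/2}(\lambda Y+\partial)G$, we have

$$
e^{zL_1(\partial)}F=e^{\lambda Y^2/2}\sum_j\varepsilon^jG_j(Y,z),
$$

where $G_j$ is a polynomial of degree at most $3j$ in $Y$ and at most $j$ in $z$. Its $Y^{3j}$ coefficient is $\gamma(z)^j/j!$, with

$$
\gamma(z)=\frac{\alpha_2(0)}3+\frac{z\lambda^3(1-2x_*)}6,\qquad\text{so that}\qquad\gamma(1/\lambda)=\frac{v\,g''(x_*)}6 .
$$

At $\tau=0$ the skewness of binomial sampling has cancelled, and only the curvature of the birth curve remains.

Let $X$ and $Z$ be independent standard normal variables. Completing the square gives

$$
R(y)=\tau^{-1/2}e^{\lambda y^2/2\tau}\hat R(y),\qquad
\hat R(y)=\sum_j\varepsilon^j\,\mathbb E\,G_j\Big(\frac y\tau+\sqrt{\frac z\tau}\,Z,\ z\Big).\tag{11}
$$

The coefficients of $\varepsilon^j$ in $\hat R$ and $\log\hat R$ are polynomials in $y$, $\tau$ and $\tau^{-1}$, of degree $O(j)$.

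The outer average is the same calculation with $(\lambda/\tau,t)$ in place of $(\lambda,z)$. On the line $t=1-z$, it reads

$$
\big\langle\tau^{-1/2}e^{\lambda y^2/2\tau}G\big\rangle=(1-\lambda)^{-1/2}\,\mathbb E\big[\big(e^{tL_1(\partial+\lambda y/\tau)}G\big)(\sigma X)\big],\qquad\sigma^2=\frac{t\tau}{1-\lambda}.\tag{12}
$$

The series $\langle R\rangle$ depends on $z$ and $t$ only through $z+t$, so it is independent of $z$ on this line. We can now read off three facts.

- The term $q_0$ is $-\frac12\log\tau$ plus an affine function of $z$. Each $q_j$ with $j\ge1$ is a Laurent polynomial in $\tau$ of degree $O(j)$.
- The odd terms vanish, by the symmetry $(\varepsilon,y)\mapsto(-\varepsilon,-y)$.
- Every $q_j$ vanishes at $z=1$, because at $t=0$ the expression (12) is evaluation at $y=0$.

To find the order of the pole, integrate by parts so that $e^{tL_1}$ acts on the centered Gaussian density $\varphi_t$ of variance $t$. The expectation in (12) becomes $\mathbb E[(\mathcal EG)(\sigma X)]$, where

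$$
\mathcal E=\varphi_t^{-1}\,e^{tL_1(-\partial)}\varphi_t=1+O(\varepsilon).
$$

The coefficients of $\mathcal E$ are polynomials in $y$, $t$ and $1/t$. They are regular at $\tau=0$, where $t=1-1/\lambda\ne0$.

Give $\tau$ weight $1$ and $y$ weight $1/2$. The Gaussian average preserves weight, since it replaces $y^{2p}$ by a multiple of $(t\tau)^p$. By (11), the coefficient of $\varepsilon^j$ in $\hat R$ has weight at least $-3j/2$, and the same then holds for $\log\hat R$. Hence $q_j$ has a pole of order at most $3j/2$.

The coefficient of that highest pole comes from the terms of lowest weight. We find it by keeping only the leading term of each $G_j$ and setting

$$
\mathcal E=1,\qquad \langle R\rangle=(1-\lambda)^{-1/2},\qquad z=1/\lambda,\qquad\sigma^2=-\tau/\lambda .
$$

The negative value of $\sigma^2$ is harmless, because we are only averaging polynomials. The argument of $G_j$ in (11) becomes $i(\lambda\tau)^{-1/2}(X-iZ)$. Averaging $(X-iZ)^m$ over $Z$ gives the Hermite polynomial $\mathrm{He}_m(X)$. So $\hat R$ is replaced by

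$$
P_\kappa(X)=\sum_{j\ge0}\frac{(\kappa/6)^j}{j!}\mathrm{He}_{3j}(X),\qquad\kappa^2=-\frac\beta{N\tau^3}.
$$

The term $\lambda y^2/2\tau$ in $\log R$ becomes $-X^2/2$, which is orthogonal to $\mathrm{He}_{3j}$ for $j\ge1$. What remains is the formal series

$$
\mathbb E[P_\kappa\log P_\kappa]=\sum_{\ell\ge1}\frac{J_\ell}{6\ell}\,\kappa^{2\ell}=\frac{\kappa^2}{12}+\frac{7\kappa^4}{48}+\cdots .\tag{13}
$$

This defines numbers $J_\ell$ that do not depend on the model, and we set $J_0=1$. For $\ell\ge1$, we have shown that

$$
\varepsilon^{2\ell}q_{2\ell}=N^{-\ell}\sum_{-B\ell\le m\le3\ell}a_{\ell m}\tau^{-m},\qquad a_{\ell,3\ell}=\frac{J_\ell}{6\ell}(-\beta)^\ell.\tag{14}
$$

Moreover, $\tau^{3\ell}q_{2\ell}$ is a polynomial of degree $O(\ell)$, and (10) bounds it on a fixed disc. Consequently,

$$
\sum_m|a_{\ell m}|\le B^\ell(2\ell)!\,.\tag{15}
$$

### 5.2 From Poles to Profiles

Let $2\le k=O(N^{1/3})$, and put $\varpi=\prod_{i<k}(1-i/N)=1-o(1)$. For a function $f(z)=\sum f_pz^p$ holomorphic on the closed unit disc, define two functionals by divided differences:

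$$
D_f=\varpi\, f\Big[0,\tfrac1N,\dots,\tfrac kN\Big],\qquad C_f=\varpi\, f\Big[0,\tfrac1N,\dots,\tfrac{k-1}N,1\Big].
$$

Insert (10) into (1), writing $q=\sum_{j<j_N}\varepsilon^jq_j$. The error is $O\big(k(2N)^ke^{-c\sqrt N}\big)=o(\lambda^k/k)$. Up to this error, $D(k)=D_q$. Likewise, $C(k)$ is minus the value at $z=1$ of the polynomial interpolating $q$ at $0,\dots,(k-1)/N$. Since $q(1)=0$, this is the interpolation remainder, which is $C_q$.

The divided difference of $z^p$ is the complete homogeneous symmetric polynomial of degree $p-k$ in the nodes. Thus both functionals vanish on $z^p$ for $p<k$, while for $p\ge k$,

$$
0\le D_{z^p}\le1,\qquad\varpi\le C_{z^p}\le1.
$$

Also, $D_f=\varpi f^{(k)}(z')/k!$ for some $z'\in[0,k/N]$. Applying these facts to $q_0$ gives

$$
D_{q_0}\sim\frac{\lambda^k}{2k},\qquad C_{q_0}\sim\sum_{p\ge k}\frac{\lambda^p}{2p}.\tag{16}
$$

We measure all other contributions relative to (16).

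For $f=\tau^{-m}$ with $m\ge1$, the coefficients are $f_p=\lambda^p\binom{p+m-1}{m-1}$. If $m$ is fixed and $k\to\infty$, both relative contributions are asymptotic to $2k^m/(m-1)!$. By (14), the relative contribution of a fixed order $\ell$ is then

$$
\frac{J_\ell}{(3\ell)!}\Big(-\frac{\beta k^3}N\Big)^\ell+o(1).
$$

This also holds when $k$ stays bounded, since the contribution then tends to zero.

We need a bound that lets us sum over $\ell$. We have $\binom{p+m-1}{m-1}\le(p+m)^{m-1}/(m-1)!$ and $\sum_{i\ge0}\lambda^i(1+i/m)^m\le B^m$. Therefore

$$
\sum_{p\ge k}f_p\le B^m\lambda^k\,\frac{(k+m)^{m-1}}{(m-1)!}.
$$

The $f_p$ increase with $m$, so for $1\le m\le3\ell$ the relative contribution of $\tau^{-m}$ is at most $B^\ell(k+\ell)^{3\ell}/(3\ell)!$. The terms of (14) with $m\le0$ are polynomials. They contribute only if $k\le B\ell$, and then each power $\tau^{-m}$ has relative contribution at most $B^\ell$. Combining these bounds with (15), the relative contribution of order $\ell$ is at most

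$$
\Big(\frac{Bk^3}{N\ell}+\frac{B\ell^2}N\Big)^\ell .
$$

Choose $c_1$ so that $B\ell^2/N\le1/2$ whenever $2\ell<j_N$. The bound is then summable in $\ell$, uniformly in $N$ and $k$. Dominated convergence completes the proof of our main result.

**Theorem 2.** *Consider a regular model, with $\beta$ as in (4), and let*

$$
\Phi(w)=\sum_{\ell\ge0}\frac{J_\ell}{(3\ell)!}(-w)^\ell .
$$

*As $N\to\infty$, uniformly for $k$ between $2$ and any fixed multiple of $N^{1/3}$,*

$$
\boxed{\,D(k)=\frac{\lambda^k}{2k}\Big[\Phi\Big(\frac{\beta k^3}N\Big)+o(1)\Big],\qquad
C(k)=\Big(\sum_{p\ge k}\frac{\lambda^p}{2p}\Big)\Big[\Phi\Big(\frac{\beta k^3}N\Big)+o(1)\Big].\,}
$$

## 6. The Scaling Function

The first correction in $\Phi$ is negative, but that does not show that $\Phi$ ever crosses zero. To decide this, we sum the series. We use the standard connection formulas and asymptotic expansions of the Airy functions $\mathrm{Ai}$ and $\mathrm{Bi}$ [6, §§9.2, 9.7].

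### 6.1 The Coefficients as Fisher Information

The formal density $p_T=e^{-\kappa\partial^3/6}\varphi_T$ solves $\partial_Tp_T=p_T''/2$. By (13) and scaling, its entropy is

$$
\tfrac12\log(2\pi eT)-\sum_{\ell\ge1}\frac{J_\ell}{6\ell}\kappa^{2\ell}T^{-3\ell}.
$$

Differentiating in $T$ and integrating by parts, term by term, gives de Bruijn's identity in the form

$$
-\int p_T(\log p_T)''\,dx=\sum_{\ell\ge0}J_\ell\,\kappa^{2\ell}T^{-3\ell-1}.\tag{17}
$$

Shifting the contour in the Airy integral gives, for $s>0$,

$$
e^{sx-s^3/3}\mathrm{Ai}(x)=\frac1{2\pi}\int e^{i\xi(x-s^2)-s\xi^2+i\xi^3/3}\,d\xi .
$$

So the expansion of this function as $s\to\infty$, at fixed $(x-s^2)/\sqrt{2s}$, is $p_T(x-s^2)$ with $T=2s$ and $\kappa=2$.

Consider formal expressions $f$ equal to $\mathrm{Ai}(x)$ times a series in descending powers of $\sqrt x$. Let $\mathcal Lf$ be the large-$s$ expansion of

$$
e^{-s^3/3}\int_1^\infty e^{sx}f(x)\,dx,
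$$

computed term by term by Laplace's method at $x=s^2$. It is a series in descending powers of $s$, and $\mathcal L(x^{n/2}\mathrm{Ai})=s^n+\cdots$. Put

$$
G=-\mathrm{Ai}\,(\log\mathrm{Ai})''=\frac{\mathrm{Ai}'^2}{\mathrm{Ai}}-x\,\mathrm{Ai}.
$$

Laplace's method for $\mathcal LG$ is exactly the termwise integration in (17). Hence

$$
\mathcal LG=\sum_{\ell\ge0} J_\ell\,2^{-\ell-1}s^{-3\ell-1}.\tag{18}
$$

We claim that, with $\mathrm{Ai}$ and $\mathrm{Bi}$ standing for their asymptotic series and brackets denoting coefficients,

$$
[s^{-1}]\,\mathcal Lf=2\pi\,[x^{-1}]\,(f\,\mathrm{Bi}).\tag{19}
$$

Indeed, $\mathcal L(f')=-s\mathcal Lf$ and $\mathcal L(xf)=(\partial_s+s^2)\mathcal Lf$. It follows that

$$
\mathcal L(f''-xf)=-\partial_s\mathcal Lf,\qquad\text{while}\qquad(f''-xf)\,\mathrm{Bi}=(f'\mathrm{Bi}-f\,\mathrm{Bi}')'.
$$

Both sides of (19) therefore vanish on the image of $\partial^2-x$. This operator sends $x^{n/2}\mathrm{Ai}$ to $-nx^{(n-1)/2}\mathrm{Ai}$ plus lower terms. Modulo its image, every $f$ is thus a multiple of $x^{-1/2}\mathrm{Ai}$ plus $O(x^{-1}\mathrm{Ai})$. Since $\mathrm{Ai}\,\mathrm{Bi}\sim1/(2\pi\sqrt x)$, both sides of (19) equal 1 on $x^{-1/2}\mathrm{Ai}$ and 0 on the remainder. This proves the claim.

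Apply (19) to $f=(-\partial)^{3\ell}G$, and move the derivatives onto $\mathrm{Bi}$. With (18), we obtain

$$
J_\ell\,2^{-\ell-1}=2\pi\,[x^{-1}]\,\big(G\,\mathrm{Bi}^{(3\ell)}\big).\tag{20}
$$

### 6.2 A Convergent Integral

Let $\omega=e^{2\pi i/3}$ and $\mathsf A_j(x)=\omega^j\mathrm{Ai}(\omega^jx)$ for $j=0,\pm1$. Then

$$
\mathsf A_{\pm1}=-\tfrac12(\mathrm{Ai}\mp i\,\mathrm{Bi}),\qquad\sum_j\mathsf A_j=0,\qquad G(\omega^jx)=\frac{\mathsf A_j'^2}{\mathsf A_j}-x\mathsf A_j .
$$

Adding the last three expressions and using the Wronskian $\mathrm{Ai}\,\mathrm{Bi}'-\mathrm{Ai}'\mathrm{Bi}=1/\pi$, we find

$$
\Lambda(x):=\sum_jG(\omega^jx)=-\frac{(\mathsf A_1'\mathsf A_{-1}-\mathsf A_1\mathsf A_{-1}')^2}{\mathsf A_0\mathsf A_1\mathsf A_{-1}}=\frac1{\pi^2\,\mathrm{Ai}\,(\mathrm{Ai}^2+\mathrm{Bi}^2)}.
$$

This function is invariant under $x\mapsto\omega x$. It is $O(x^{3/4}e^{-2x^{3/2}/3})$ as $x\to+\infty$.

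Let $m=3\ell$. The poles of $G$ all lie on the negative axis. A change of variables, followed by Cauchy's theorem and $\sum_j\mathsf A_j=0$, gives

$$
\int_0^r\Lambda\,\mathrm{Ai}^{(m)}dx=\sum_j\int_0^{r\omega^j}G\,\mathsf A_{-j}^{(m)}dx=\sum_\pm\int_r^{r\omega^{\pm1}}G\,\mathsf A_{\mp1}^{(m)}dx,
$$

where the last integrals run along circular arcs.

On these arcs the asymptotic series of $G$ holds uniformly, and $\mathsf A_{\mp1}$ has the asymptotic series of $\mp\frac i2\mathrm{Bi}$. Each power of $x$ other than $x^{-1}$ integrates to a multiple of a nonzero power of $r$. The left side converges as $r\to\infty$, so the positive powers must cancel. Each arc leaves $\pi/3$ times the coefficient on the right of (20). Therefore

$$
\int_0^\infty\Lambda\,\mathrm{Ai}^{(3\ell)}dx=\frac{J_\ell}{6\cdot2^\ell}.
$$

Multiply by $6(-Y)^{3\ell}/(3\ell)!$ and sum over $\ell$. The sum may be taken inside the integral for every $Y$, because $\mathrm{Ai}$ is bounded within any fixed distance of the positive axis. So $\Phi$ is entire, and

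$$
\boxed{\;\Phi\Big(\frac{Y^3}2\Big)=\frac2{\pi^2}\int_0^\infty\frac{\mathrm{Ai}(x-Y)+\mathrm{Ai}(x-\omega Y)+\mathrm{Ai}(x-\bar\omega Y)}{\mathrm{Ai}(x)\,[\mathrm{Ai}(x)^2+\mathrm{Bi}(x)^2]}\,dx .\;}\tag{21}
$$

### 6.3 Oscillations

Let $Y>0$. In (21), rotate the integration variable in the last two terms, and use $\mathrm{Ai}=-\mathsf A_1-\mathsf A_{-1}$ in the first. This gives

$$
\Phi(Y^3/2)=4\,\mathrm{Re}\int_\Gamma\Lambda(x)\,\mathsf A_{-1}(x-Y)\,dx,
$$

where $\Gamma$ runs from $+\infty$ to $0$ and then out to $\omega\infty$.

Write the zeros of $\mathrm{Ai}$ as $-\zeta_1>-\zeta_2>\cdots$, so that $\zeta_1\approx2.338$. The poles of $\Lambda$ in the sector bounded by $\Gamma$ are at $\zeta_ne^{i\pi/3}$, with residues $\mathrm{Ai}'(-\zeta_n)/\omega$. Fix $h$ strictly between $\sqrt3\zeta_1/2$ and $\sqrt3\zeta_2/2$, and raise the horizontal part of $\Gamma$ to $\mathrm{Im}\,x=h$. We cross one pole, which contributes

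$$
8\pi\,\mathrm{Ai}'(-\zeta_1)\,\mathrm{Re}\Big[e^{i\pi/6}\,\mathrm{Ai}\big(Ye^{i\pi/3}+\zeta_1e^{-i\pi/3}\big)\Big].\tag{22}
$$

On the new contour, the integrand is bounded by

$$
B(1+|x|)\exp\Big(-\tfrac23|x|^{3/2}+\tfrac23\,\mathrm{Re}\,(x-Y)^{3/2}\Big).
$$

For $|x|\le\sqrt Y$, we have $\frac23\mathrm{Re}(x-Y)^{3/2}=-\sqrt Y\,\mathrm{Im}\,x+O(|x|)$. This part of the contour contributes $O(e^{-h\sqrt Y})$.

For $|x|>\sqrt Y$, we have $\mathrm{Re}(x-Y)^{3/2}\le(|x|-Y)_+^{3/2}+O(1)$. The exponent is then at most $-\frac23\sqrt{|x|Y}+O(1)$, and this part contributes $O(e^{-cY^{3/4}})$. The same bound justifies moving the contour near infinity.

Both errors are smaller than the amplitude of (22). Inserting the leading asymptotics of $\mathrm{Ai}$ there, we arrive at the following.

**Theorem 3.** *The function $\Phi$ is given by (21). As $Y\to+\infty$,*

$$
\boxed{\,\Phi\Big(\frac{Y^3}2\Big)=\frac{4\sqrt\pi\,\mathrm{Ai}'(-\zeta_1)}{Y^{1/4}}\,e^{-\frac{\sqrt3}2\zeta_1\sqrt Y}\Big[\cos\Big(\frac23Y^{3/2}-\frac{\zeta_1}2\sqrt Y-\frac\pi{12}\Big)+o(1)\Big].\,}
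$$

*In particular, $\Phi$ changes sign infinitely often on $(0,\infty)$.*

## 7. Discussion

Take a regular model with $g''(x_*)\ne0$, and any $w>0$ with $\Phi(w)\ne0$. By Theorem 2, both $C(k)$ and $D(k)$ have the sign of $\Phi(w)$ at $k=\lfloor(wN/\beta)^{1/3}\rfloor$ once $N$ is large. By Theorem 3, *the profile takes negative values, and its number of sign changes tends to infinity with $N$.*

### 7.1 Evolutionary Games

With positive payoffs, the birth curve (2) always has $g'>0$ on $(0,1)$. Indeed, selection sends the odds $o=x/(1-x)$ to

$$
\frac o{A_{01}o+A_{00}}\,(A_{11}o+A_{10}),
$$

and both factors are positive with positive derivative.

Suppose that the game has *equal gains from switching*, meaning that $A_{10}-A_{00}=A_{11}-A_{01}=s$ for some $s$. The mean fitness $\bar f(x)$ is then affine, and

$$
g(x)=\frac u2+(1-u)\Big[x+\frac{s\,x(1-x)}{\bar f(x)}\Big],\qquad g''(x)=-\frac{2(1-u)\,s\,A_{00}A_{11}}{\bar f(x)^3}.
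$$

If $s\ne0$, then $g$ is strictly concave or strictly convex, with $g(0)>0$ and $g(1)<1$. It crosses the diagonal exactly once, with slope below 1. So the model is regular and $\beta>0$. If $s=0$, Theorem 1 applies.

**Corollary.** *Fix $u\in(0,1)$ and a positive payoff matrix with equal gains from switching. If the two types are equally fit, then $C(k)>0$ for all $1\le k\le N$. Otherwise, for every sufficiently large $N$, the profile is negative at some scale of order $N^{1/3}$.*

The Prisoner's Dilemma of [2] has $A=\left(\begin{smallmatrix}6&4\\7&5\end{smallmatrix}\right)$, so $s=1$. As a numerical illustration only, $u=0.1$ gives $\lambda\approx0.81$ and $\beta\approx0.046$, and the first zero of $\Phi$ is near $w=23$. The first sign change of a large population is then near $k=8N^{1/3}$. For ten individuals, that scale exceeds the population size.

### 7.2 Oscillation without Frustration

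The Curie–Weiss ferromagnet with coupling $J>0$ and field $h\ne0$, both in units of the temperature, has the form (3) with

$$
\alpha(x,\delta)=2J(2x-1+\delta)+2h.
$$

Its potential is minimized at the magnetization $\bar\sigma=2x_*-1$ that solves $\bar\sigma=\tanh(J\bar\sigma+h)$ and has the sign of $h$. Concavity of $\tanh$ on the positive axis gives $\lambda=J(1-\bar\sigma^2)\in(0,1)$. Equation (4) gives $\beta=4J\bar\sigma^2>0$. So the profile oscillates for large $N$ at every temperature, although all the interactions are pairwise and ferromagnetic.

### 7.3 Limitations

The negative values found here carry a factor $\lambda^k$. They rule out an exact description by overlapping sets, but they are far too small to serve as a practical test for selection.

Theorem 2 concerns two types, with selection and mutation held fixed as $N$ grows. It does not cover the diffusion regime, in which both are of order $1/N$, and it says nothing about scales much larger than $N^{1/3}$. If a non-neutral birth curve happens to have $g''(x_*)=0$, the theorem gives positivity throughout its range, and the sign at larger scales remains open.

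## 8. Review

The complexity profile is due to Bar-Yam [3], and its axiomatic form to Allen, Stacey and Bar-Yam [4]. The regions of the information diagram are the atoms of Yeung's I-measure [7]. Kawabata and Yeung [8] proved that they are nonnegative for Markov chains. Theorem 1 establishes this for a family in which no two components are conditionally independent. Its limit $(K-1)/2k$ is consistent with the $\frac{K-1}2\log n$ term of Clarke and Barron [9]. Replacing a logarithm by an integral in an entropy calculation is a standard device. Raşa [10], for example, uses it to study derivatives with respect to a distribution's parameter.

The closest earlier work concerns spin systems. Gheorghiu-Svirschevski and Bar-Yam [11] studied the profile of the infinite-range Ising ferromagnet. Metzler and Bar-Yam [12] treated Gaussian variables. The factor $\lambda^k/2k$ can be extracted from their infinite-range formulas, and we do not claim it as new. In their examples oscillation signals frustration, and Section 7.2 shows that this does not carry over to binary spins. Al-Azki and Baccetti [13] found negative values numerically, at $k=N-1$, in small two-dimensional ferromagnets. Cohen, Rittenberg and Sadhu [14] analyzed bipartite information in general mean-field models. Menesse *et al.* [15] expanded multivariate measures about independence and explained how mixtures of independent variables can be synergistic.

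The first two coefficients of (13) appear in Comon's approximation to negentropy [16]. Bobkov, Chistyakov and Götze [17] proved entropic Edgeworth expansions to any fixed order for sums of independent variables. Truncating a divergent series at a growing order, as in Section 4, is a standard idea in asymptotic analysis, and de Bruijn's identity is recorded by Stam [18].

To our knowledge, the positivity formula of Theorem 1, the scaling law of Theorem 2 and the evaluation of $\Phi$ in Theorem 3 are new.
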